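# A SHARP COMPUTATIONAL THRESHOLD FOR UNTRUNCATED PROBIT STOCHASTIC USER EQUILIBRIUM ON NETWORKS OF BOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Monte Carlo methods for probit stochastic user equilibrium (SUE) require a shortest simple path for each sample of link times. Untruncated normal link times create negative cycles, so ordinary shortest path algorithms do not apply. This paper determines when the task is tractable. Consider networks with $m$ links, out-degrees at most $d\ge2$, free-flow times at least one, and independent link errors whose variances are $\beta$ times the free-flow times, where

$$2\beta\ln d\le 1+c/(\ln m)^2 .$$

If $c<\pi^2$, an exact algorithm finds the perceived shortest path in polynomial time with probability tending to one. The SUE problem with monotone asymmetric travel times, elastic demand and link capacity constraints can then be solved up to a residual that vanishes with $m$, relative to the scale of demand. This requires Lipschitz data and takes time polynomial in $m$ and their magnitudes. If $c>\pi^2$, neither task admits a polynomial-time algorithm unless NP ⊆ BPP, even when a constant residual is allowed. Route choice on subnetworks of the square street grid also has a sharp threshold, attained by the same algorithm.

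**Key words:** Stochastic user equilibrium; Probit route choice; Link capacity constraints; Negative cycles; Computational phase transition

## 1. INTRODUCTION

The probit model of Daganzo and Sheffi (1977) gives each link a normally distributed perceived travel time, which accounts for the overlap between paths. Its choice probabilities have no closed form. It is nevertheless regarded as computable, because one can sample the link times and assign the demand to a shortest path (Sheffi and Powell, 1982).

Meng, Liu and Wang (2014) asked for a convergent and efficient algorithm for the SUE problem with asymmetric travel times, elastic demand and link capacity constraints. They gave a monotone variational inequality model and a convergent method, implemented for probit by such sampling. They noted that a sampled path time can be negative, and treated this as an extreme case.

On large networks it is the usual case. With unit link times and any fixed error variance, a positive fraction of the two-way streets form negative cycles in a typical sample. Finding a shortest simple path in the presence of negative cycles is NP-hard in general. Whether probit SUE can be computed efficiently therefore depends on whether a single driver's choice can be simulated efficiently. This paper answers both questions.

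### 1.1 Relevant Studies

Negative samples are commonly truncated at zero (Sheffi, 1985). This defines a different model, whose errors depend on the flows, whereas the monotonicity arguments of Cantarella (1997) and Meng et al. (2014) use flow-independent errors. Analytical loading methods (Maher and Hughes, 1997) avoid sampling, but rely on approximations of the choice probabilities.

Exact methods for shortest simple paths often relax simplicity and restore it gradually (Boland et al., 2006). Forbidden subpaths can be handled by a string-matching automaton (Villeneuve and Desaulniers, 2005). Our algorithm combines these two ideas, and its new ingredient is a rule for choosing the forbidden cycle that yields a polynomial bound. Smoothed analysis (Beier and Vöcking, 2006) asks whether noise makes hard inputs easy. Here the unperturbed input is easy, and the noise causes the difficulty.

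Paths with signed random weights have been studied numerically on lattices (Melchert and Hartmann, 2008) and probabilistically on sparse random graphs (Ma and Maillard, 2025). Corrections proportional to $\pi^2/(\ln m)^2$ were discovered by Brunet and Derrida (1997) for travelling fronts. They were proved for branching random walks by Bérard and Gouéré (2010), building on Gantert et al. (2011), and for minimum mean-weight cycles in the complete graph by Ding et al. (2015). We borrow from this literature the combination of exponential tilting with confinement to a strip.

Sharp computational thresholds over all graphs of bounded degree are known for counting independent sets (Weitz, 2006; Sly, 2010). We know of no earlier one for shortest simple paths with random weights or for probit assignment.

### 1.2 Objective and Contributions

Our objective is to locate the boundary of efficient computation for the untruncated, link-based probit model. For networks of bounded degree, the boundary is found up to and including its second-order term. Below it, we give an exact route choice algorithm and an approximate equilibrium algorithm, which need only a bound on the growth of the number of paths. Above it, we show that solving either problem in polynomial time would put NP inside BPP.

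Section 2 defines the problems and states the main theorem. Section 3 analyses the sampled weights on both sides of the threshold and proves hardness. Section 4 gives the algorithms, Section 5 treats street grids, and Section 6 concludes.

## 2. PROBLEM DESCRIPTION

### 2.1 Notation and Assumptions

Let $G=(N,A)$ be a strongly connected directed network, $W$ its set of origin-destination (OD) pairs, and $R_w$ the set of all simple paths for $w\in W$. For $\mathbf x\in\mathbb R^A$, the *weight* $x(k)$ of a walk $k$ is the sum of $x_a$ along it.

Link $a$ has free-flow time $t_a^0>0$. When its generalized travel time is $\tau_a\ge t_a^0$, its perceived time is

$$\tau_a+\xi_a,\qquad \xi_a\sim N(0,\beta t_a^0),\tag{1}$$

with independent errors. The *route choice problem* is to find a path of least weight in $R_w$, given a sample of $\boldsymbol\tau+\boldsymbol\xi$.

An *elementary walk* is a nonempty simple path between any two nodes, or a simple cycle with a marked initial node. We assume that numbers $\nu\ge|A|$ and $\theta>0$ are given with

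$$\#\{\text{elementary walks }k: t^0(k)\le y\}\le \nu e^{\theta y},\qquad y\ge0.\tag{2}$$

If all $t_a^0\ge1$ and all out-degrees are at most $d\ge2$, then (2) holds with $\nu=|A|$ and $\theta=\ln d$, because there are at most $|A|d^{j-1}$ walks with $j$ links. The same values serve for two-way networks with all $t_a^0\ge1$ and at most $d+1$ streets at each node.

We use two standard facts (Boucheron et al., 2013).

- *Gaussian concentration.* If $Z$ is the minimum or maximum of finitely many jointly normal variables, each with variance at most $\sigma^2$, then $\operatorname{Var}Z\le\sigma^2$. Each of the events $\pm(Z-EZ)\ge y$, for $y\ge0$, has probability at most $e^{-y^2/(2\sigma^2)}$.
- *Harris's inequality.* Two square-integrable, coordinatewise nondecreasing functions of independent variables have nonnegative covariance.

### 2.2 Generalized SUE Conditions

Let $S_w(\boldsymbol\tau)=E\min_{k\in R_w}(\tau+\xi)(k)$ be the satisfaction, and let $P_{wa}(\boldsymbol\tau)$ be the probability that the minimizing path uses link $a$. Each demand function $D_w:\mathbb R\to[0,\bar q_w]$ is nonincreasing and Lipschitz. Put $Q=\sum_w\bar q_w$, and let $Q'$ be the sum of their Lipschitz constants. The network loading is

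$$L_a(\boldsymbol\tau)=\sum_{w\in W}D_w(S_w(\boldsymbol\tau))P_{wa}(\boldsymbol\tau).\tag{3}$$

Link $a$ has capacity $H_a>0$, and an unconstrained link is given the redundant capacity $2Q$. The travel time map $\mathbf t$ is monotone and Lipschitz on $\prod_a[0,H_a]$, with $\mathbf t(\mathbf v)\ge\mathbf t^0$. Its Jacobian may be asymmetric.

We call $(\mathbf v,\mathbf u)$ an *$\varepsilon$-solution* if

$$\|\mathbf v-\mathbf L(\mathbf t(\mathbf v)+\mathbf u)\|_\infty\le\varepsilon,\qquad 0\le v_a\le H_a,\qquad u_a\ge0,\qquad u_a(H_a-v_a)=0.\tag{4}$$

For $\varepsilon=0$, these are the generalized SUE conditions of Meng et al. (2014).

The magnitudes of the data are measured by a number $U\ge2$. It bounds $Q$, $Q'$, $\beta$, $1/\beta$, all $1/t_a^0$, $H_a$ and $1/H_a$, and the values and Lipschitz constant of $\mathbf t$. We also require $D_w(U)\le\min_aH_a/|W|$, which holds for large $U$ if demand vanishes at infinity.

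Upper bounds count arithmetic operations, random draws, and evaluations of $\mathbf t$ and $D_w$. The route choice algorithm only adds and compares weights, so its bound also holds in the bit model for perceived times rounded upwards. Lower bounds concern randomized Turing machines and are insensitive to rounding.

### 2.3 The Threshold

Let $\mathcal P(c)$ be the class of instances satisfying (2) and

$$2\beta\theta\le1+\frac{c}{(\ln\nu)^2}.\tag{5}$$

**THEOREM 1.** *(a) Let $0\le c<\pi^2$. There are $C,\eta>0$, depending only on $c$, for which the following hold on $\mathcal P(c)$.*

*(i) The algorithm of Section 4.1 always solves the route choice problem. With probability at least $1-C\nu^{-\eta}$ over $\boldsymbol\xi$, it stops within $\nu^5+1$ iterations for all $w$ and all $\boldsymbol\tau\ge\mathbf t^0$. Its running time is then bounded by a fixed polynomial in $\nu$.*

*(ii) For every $\varepsilon\in(0,1)$, an $(\varepsilon+C\nu^{-\eta}(Q+\beta Q'))$-solution can be found with probability at least $2/3$, in time polynomial in $\nu$, $U$ and $1/\varepsilon$.*

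*(b) Let $c>\pi^2$ and let $d\ge2$ be an integer. Unless NP ⊆ BPP, no randomized polynomial-time algorithm solves route choice at $\boldsymbol\tau=\mathbf t^0$, or finds a $1/5$-solution, with probability at least $2/3$ on every instance of $\mathcal P(c)$.*

*This remains true with unit free-flow times, in- and out-degrees at most $d$, $\nu=|A|$, $\theta=\ln d$, one OD pair, $Q=Q'=1$, separable affine travel times, one capacity constraint and bounded $U$.*

For route choice, the probability in (b) includes the sample $\boldsymbol\xi$. If $2\beta\theta\le1$, then (2) and (5) remain valid when $\nu$ is increased. In that case the failure probability in (i) and the extra residual in (ii) can be made arbitrarily small at polynomial cost.

## 3. MATHEMATICAL ANALYSIS

### 3.1 Perceived Times below the Threshold

Call a sequence $0=X_0,X_1,\dots,X_r$ *$h$-tame* if $X_j\le3h$ and $X_j-X_i\ge-h$ for all $i\le j$. Its range can be wider than $h$. The next proposition, a variant of the small deviation bound of Mogulskii (1974), shows that it is nevertheless about as unlikely as confinement to a strip of width $h$. This is what gives the exact constant.

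**PROPOSITION 1.** *For every $c'\in(0,\pi^2)$ there are $z,C_1>0$ with the following property. If the increments are independent centred normal variables with variances $\sigma_j^2\le zh^2$, then*

$$\Pr(X_0,\dots,X_r\text{ is }h\text{-tame})\le C_1\exp\Big(-\frac{c'}{2h^2}\sum_j\sigma_j^2\Big).\tag{6}$$

**PROOF.** Rescale so that $h=1$. Choose $b>0$ such that $\omega=\pi/(1+5b)$ satisfies $\omega^2>c'$, and put $\rho=\cos(\omega(1+3b)/2)\in(0,1)$.

Let $m_j=\lfloor\max_{i\le j}X_i/b\rfloor$. While the sequence is tame, $m_j\le3/b$ and $X_j\in[m_jb-1,(m_j+1)b]$. Let $y_j$ be $X_j$ minus the midpoint of this interval, so that $|y_j|\le(1+b)/2$. Put $V_j=\rho^{m_j}\cos(\omega y_j)$ while the sequence is tame, and $V_j=0$ afterwards.

If $V_j>0$ and the next increment is $Z$, then

$$V_{j+1}\le\rho^{m_j}\big[\cos(\omega(y_j+Z))+2\cdot\mathbf 1_{\{|Z|>b\}}\big].\tag{7}$$

Indeed, the bracket is at least one when $|Z|>b$. When $|Z|\le b$ it is at least $\rho$, which covers both an increase of $m_j$ and a loss of tameness. In the remaining case (7) is an equality.

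Let $\sigma^2=\operatorname{Var}Z$. Since $\cos(\omega y_j)\ge\rho$, taking expectations gives

$$E[V_{j+1}\mid X_0,\dots,X_j]\le V_j\big(e^{-\omega^2\sigma^2/2}+4\rho^{-1}e^{-b^2/(2\sigma^2)}\big)\le V_je^{-c'\sigma^2/2},$$

provided $\sigma^2\le z$ and $z$ is small enough. Finally, $V_0\le1$, and $V_r\ge\rho^{1+3/b}$ for a tame sequence. □

Fix $0\le c<\pi^2$. Choose $\eta\in(0,1/8]$ and $c'\in(0,\pi^2)$ with $c'>c(1+2\eta)^2$, and put

$$\ell=\ln\nu,\qquad h=(1+2\eta)\beta\ell,\qquad s_0=\ell^{-3}.$$

We may assume that $\nu$ is large. For bounded $\nu$, the bounds in Theorem 1(a) become trivial on increasing $C$, since $(\mathbf 0,\mathbf 0)$ is a $Q$-solution.

Call $\mathbf x\in\mathbb R^A$ *regular* if

- (R1) every elementary walk has weight at least $-h$, and
- (R2) at most $\nu^5$ elementary walks have all their initial segments, including the whole walk, of weight at most $3h$.

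Increasing any coordinate preserves regularity.

**PROPOSITION 2.** *On $\mathcal P(c)$, the probability $p$ that $(1-s_0)\mathbf t^0+\boldsymbol\xi$ is not regular is $O(\ell^2\nu^{-2\eta})$. The implied constant depends only on $c$.*

**PROOF.** Changing the unit of time preserves $\beta\theta$, so take $\beta=1$. Put $\lambda=1-s_0$ and $\mathbf x=\lambda\mathbf t^0+\boldsymbol\xi$. The links of an elementary walk $k$ are distinct. The density of their weights, relative to centred normal variables with the same variances, is therefore

$$\exp\big(\lambda x(k)-\lambda^2t^0(k)/2\big).\tag{8}$$

Call a link *long* if $t_a^0>zh^2$. By (8), the probability that some long link has weight at most $4h$ is at most $\nu e^{4h-\lambda^2zh^2/2}$, which is smaller than any negative power of $\nu$ for large $\nu$. We discard this event.

Put $\theta'=\lambda^2/2+c'/(2h^2)$. By (5), $\theta'-\theta=\Omega(\ell^{-2})$. Hence (2) gives

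$$\sum_{k\text{ elementary}}e^{-\theta't^0(k)}\le\theta'\int_0^\infty\nu e^{-(\theta'-\theta)y}\,dy=O(\nu\ell^2).\tag{9}$$

Suppose (R1) fails, and take a violating walk with no violating proper subwalk. Each proper nonempty initial segment has weight in $[-h,0)$, because the remaining segment has weight at least $-h$. Thus the walk has no long link, and its partial sums before the last link are $h$-tame.

By (6) and (8), a given walk $k$ without long links has these properties with probability at most

$$C_1e^{c'z/2}e^{-\lambda h}e^{-\theta't^0(k)}.$$

The factor $e^{c'z/2}$ accounts for the last link. Summing by (9) gives $O(\ell^2\nu^{-2\eta})$.

Suppose now that (R1) holds. Each walk counted in (R2) is $h$-tame. Its links have weight at most $4h$, so none is long. By (6), (8) and (9), the expected number of tame elementary walks without long links is

$$O(e^{3h}\nu\ell^2)=O(\ell^2\nu^{4+6\eta}).$$

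Markov's inequality and $\eta\le1/8$ complete the proof. □

### 3.2 Hardness above the Threshold

Above the threshold, links with positive mean can be assembled into an acyclic subnetwork whose shortest crossing is reliably negative.

Fix $c>\pi^2$ and $d\ge2$. In this subsection, choose $c_1>\pi^2$ and a new $\eta>0$ with $c_1(1+4\eta)^2<c$. Let $\ell$ be a large integer, and choose a rational $\beta$ such that

$$\kappa:=\ln d-\frac1{2\beta}=\frac{c_1+o(1)}{2\beta\ell^2}.\tag{10}$$

All links have perceived time $N(1,\beta)$. Put

$$r=\lceil\ell^{5/2}\rceil,\qquad K=\lceil e^{(1+\eta)\ell}\rceil,\qquad B=\lceil e^{\eta\ell/4}\rceil,$$

and let $J$ be the least power of $d$ that is at least $e^{(1+2\eta)\ell}$. Note that $\kappa r=O(\sqrt\ell)$.

A *corridor* has layers $0,\dots,Br$, each with $J$ nodes. Every layer except the last is split, uniformly and independently, into $J/d$ numbered groups of size $d$. Each node of group $i$ is linked to nodes $(i-1)d+1,\dots,id$ of the next layer. One entry link and a complete $d$-ary out-tree lead to layer $0$. A complete $d$-ary in-tree and one exit link follow the last layer.

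For large $\ell$, the corridor has at most $e^{(1+3\eta)\ell}$ links. Let $T$ be its least crossing weight.

**PROPOSITION 3.** *With probability $1-o(1)$ over the groups, the corridor satisfies $ET\le-B/2$ and $\operatorname{Var}T\le B\ell^3$, where both moments are taken over the link errors.*

**PROOF.** We first prove the following claim. Given $K$ distinct nodes in one layer, with probability at least $1-e^{-\eta\ell/3}$ there are $K$ distinct nodes $r$ layers later, each reachable from a given node with weight at most $-1$.

*Independent trees.* Consider a complete $d$-ary tree of depth $r$ with independent $N(1,\beta)$ link weights. Call a vertex *live* if all partial sums from the root to it lie in $[-\beta\ell,\beta]$. Call a leaf *good* if it is live and its sum is at most $-1$. Let $Y$ be the number of good leaves.

By the change of measure used in (8), the expected number of vertices at depth $j$ whose partial sums satisfy a condition $\mathcal E$ is

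$$e^{\kappa j}E[e^{X_j/\beta};\mathcal E],\tag{11}$$

where $X$ is a centred Brownian motion with variance $\beta$ per unit time, observed at integer times.

On an interval $[0,D]$, the transition density of this motion killed at the boundary is

$$\frac2D\sum_{i\ge1}\sin\frac{i\pi x}{D}\,\sin\frac{i\pi y}{D}\;e^{-i^2\pi^2\beta r/(2D^2)}.$$

Take $D=\beta(\ell+1)$. Since $r/D^2\to\infty$ and $|\sin i\phi|\le i\sin\phi$ on $[0,\pi]$, the sum is asymptotic to its first term. Starting at zero, the motion therefore stays in $[-\beta\ell,\beta]$ and ends in $[-2,-1]$ with probability $\Omega(\ell^{-3})e^{-\pi^2r/(2\beta(\ell+1)^2)}$. By (10) and (11),

$$EY\ge\Omega(\ell^{-3})\exp\Big(\frac{(c_1-\pi^2+o(1))\sqrt\ell}{2\beta}\Big)\longrightarrow\infty.\tag{12}$$

Again by (11), a live vertex has at most $e^{\kappa r+\ell}$ good descendants in conditional expectation. Classifying pairs of good leaves by their last common ancestor gives

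$$EY^2\le(1+re^{\kappa r+\ell})EY=e^{\ell+o(\ell)}EY.$$

Now take a forest of $K$ independent trees. By Chebyshev's inequality, it has at least $2K$ good leaves, except with probability $e^{-\eta\ell+o(\ell)}$. Its total number $R$ of live vertices has mean at most $K(r+1)e^{\kappa r+1}$, by (11). Hence $R\le Ke^{\eta\ell/2}$, except with probability $e^{-\eta\ell/2+o(\ell)}$.

*Embedding in the corridor.* Place the roots at the given nodes and proceed layer by layer. Discard every placed vertex that shares its group with another placed vertex. For each remaining vertex, copy its $d$ tree weights to the outgoing links of its node, and place its live children at the corresponding heads. Give all other links fresh weights.

Placed vertices occupy distinct nodes. At each layer the copied weights are independent of everything used so far, so the corridor has the correct distribution.

Condition on the entire forest. Two given nodes share a group with probability $(d-1)/(J-1)$. A given good leaf is therefore lost with probability at most $(d-1)R/(J-1)$. On the event above, this is at most $e^{-\eta\ell/2+o(\ell)}$. By Markov's inequality, more than half of the good leaves are lost with at most twice that probability. The claim follows.

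*Iteration.* Apply the claim to the $B$ successive blocks of $r$ layers. The total failure probability is at most $Be^{-\eta\ell/3}=o(1)$. By a union bound, with probability $1-o(1)$ every path through the entry part or the exit part has weight at most $\ell^2$. Thus $T\le-B+2\ell^2$ with probability $1-o(1)$.

For all but a fraction $o(1)$ of corridors, the median of $T$ is consequently at most $-B+2\ell^2$. Every crossing has $Br+O(\ell)$ links, so Gaussian concentration gives $\operatorname{Var}T\le B\ell^3$. The mean is within one standard deviation of the median, whence $ET\le-B/2$. □

**PROOF OF THEOREM 1(b).** It is NP-complete to decide whether a digraph with in- and out-degrees at most two has a Hamiltonian cycle (Plesník, 1979). Let $\Gamma$ be such a digraph with $n$ nodes, where $n$ is large. We may assume it is strongly connected. It suffices to decide whether a given arc $(y,x)$ lies on a Hamiltonian cycle, that is, whether there is a simple path from $x$ to $y$ with $n-1$ arcs.

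Take $\ell=\lceil(20/\eta)\ln n\rceil$, so that $B\ge n^5$, and draw one corridor. Build a network as follows.

1. Delete $(y,x)$, and replace each other arc by two copies of the corridor in series.
2. Add an origin $o$, a destination $o'$, and links $(o,x)$, $(y,o')$ and $(o',o)$.
3. Add a *bypass* from $o$ to $o'$, consisting of $2n-3$ copies in series.

The network is strongly connected and has in- and out-degrees at most $d$. It contains at most $6n$ copies, so $|A|\le e^{(1+4\eta)\ell}=n^{O(1)}$. By (10) and $c_1(1+4\eta)^2<c$, it satisfies (5) with $\nu=|A|$ and $\theta=\ln d$.

Suppose the corridor satisfies Proposition 3. By Chebyshev's inequality, every copy has least crossing weight within $B/(20n)$ of $ET$, except with probability $O(n^3\ell^3/B)=o(1)$. A simple OD path crosses at most $2n$ copies, so these deviations total at most $B/10$. The added links contribute $o(B)$ with probability $1-o(1)$.

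Since $ET\le-B/2$, the perceived shortest path crosses as many copies as possible, and it beats all paths crossing fewer copies by at least $B/4$. A Hamiltonian path gives $2n-2$ copies, and every other path through $\Gamma$ gives at most $2n-4$. With probability $1-o(1)$, the bypass is therefore chosen exactly when there is no Hamiltonian path. This proves the assertion for route choice.

For equilibrium, put $t_a(\mathbf v)=1+v_a/|A|$ and $D(s)=\min\{1,\max\{0,1-s\}\}$. Give the first link $b$ of the bypass capacity $1/2$, and leave the others unconstrained. In a $1/5$-solution all flows are below $2$, so only $u_b$ can be positive. Congestion adds at most $2$ to any path, which does not affect the comparison above.

If a Hamiltonian path exists, then $L_b=o(1)$ for every $u_b\ge0$, so $v_b<1/2$. If none exists and $v_b<1/2$, then $\mathbf u=\mathbf 0$, the satisfaction is negative, and $L_b=1-o(1)$. This contradicts (4). Hence the capacity constraint binds exactly when there is no Hamiltonian path.

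Either algorithm would thus decide an NP-complete problem with probability at least $2/3-o(1)$. □

## 4. SOLUTION ALGORITHM

### 4.1 Route Choice

The following algorithm takes an OD pair and any link weights $\mathbf x$. A walk *contains* a cycle with marked initial node if it traverses that cycle, from that node, as a block of consecutive links.

**Cycle exclusion algorithm**

*Step 0: (Initialization)* Let the list $\mathcal F$ of forbidden cycles be empty.

*Step 1: (Relaxation)* Find a lightest OD walk that has at most $|N|-1$ links and contains no member of $\mathcal F$.

*Step 2: (Stop check)* If the walk is simple, return it.

*Step 3: (Exclusion)* Add to $\mathcal F$ a lightest simple cycle contained in the walk, and go to Step 1.

Step 1 is a dynamic program. Its state records the number of links used, the current node, and the longest final segment of the walk that is a proper initial segment of a listed cycle. This determines whether the next link completes a forbidden cycle. There are $O(|N|^2(1+|\mathcal F|))$ states, and the state graph is acyclic.

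Every simple OD path is feasible in Step 1, so the returned path is optimal. Every other iteration lists a new cycle, so the algorithm terminates.

**PROPOSITION 4.** *Let $h\ge0$, and suppose every simple path has weight at least $-h$. Then every cycle listed in Step 3 has weight at most $2h$.*

**PROOF.** Suppose the walk of Step 1 is not simple, and every simple cycle it contains weighs more than $2h$.

Take any nonempty closed subwalk. Scan it until a node first repeats. This cuts off a simple path, possibly empty, followed by a simple cycle. Restart the scan at that node. The subwalk splits into $j\ge1$ simple cycles and $j+1$ possibly empty simple paths, so its weight exceeds

$$2hj-(j+1)h\ge0.$$

Thus every nonempty closed subwalk has positive weight.

Now follow the OD walk from its origin, always skipping to the last visit of the current node before taking the next link. This removes disjoint closed subwalks, at least one of them nonempty. What remains is a strictly lighter simple OD path, contradicting Step 1. □

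**PROOF OF THEOREM 1(a)(i).** Use the parameters of Section 3.1. By Proposition 2, with probability $1-O(\nu^{-\eta})$ all vectors $\boldsymbol\tau+\boldsymbol\xi$ with $\boldsymbol\tau\ge\mathbf t^0$ are regular. By (R1), every initial segment of a cycle of weight at most $2h$ has weight at most $3h$. Proposition 4 and (R2) then show that at most $\nu^5$ cycles are listed. □

### 4.2 Equilibrium with Link Capacity Constraints

Abandoning slow samples according to their running time would make the error distribution depend on the flows. We instead filter the samples by a rule that does not involve $\boldsymbol\tau$.

Draw $\boldsymbol\xi$ and an independent $s$, uniform on $[0,s_0]$. *Accept* the draw if $(1-s)\mathbf t^0+\boldsymbol\xi$ is regular. Acceptance has probability at least $1-p\ge1/2$.

Regularity can be tested in polynomial time. Enumerate the walks in (R2) by depth-first search, and reject on finding more than $\nu^5$ of them or one of weight below $-h$. This also tests (R1), since a minimal violating walk has only negative initial segments.

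Let $\tilde S_w$, $\tilde P_{wa}$ and $\tilde{\mathbf L}$ be defined as in Section 2.2, using accepted errors. Below, "polynomial" means polynomial in $\nu$, $U$ and $1/\varepsilon$.

**PROPOSITION 5.** *For all $\boldsymbol\tau\in\mathbb R^A$,*

$$\|\tilde{\mathbf L}(\boldsymbol\tau)-\mathbf L(\boldsymbol\tau)\|_\infty\le C\nu^{-\eta}(Q+\beta Q').\tag{13}$$

*Moreover, $\tilde{\mathbf L}$ is the gradient of a concave function and has a polynomially bounded Lipschitz constant.*

**PROOF.** Conditioning on acceptance changes each probability by at most $p$, so $|\tilde P_{wa}-P_{wa}|\le p$.

The satisfaction needs a separate argument, because path weights can have large variance. Let $g(\boldsymbol\xi)$ be the acceptance probability given $\boldsymbol\xi$, and let $f(\boldsymbol\xi)=\min_{k\in R_w}(\tau+\xi)(k)$. The functions $g$, $f$ and $\sum_a\xi_a-f$ are nondecreasing, the last because a simple path uses each link at most once. Harris's inequality gives

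$$0\le\operatorname{Cov}(f,g)\le E\Big[g\sum_a\xi_a\Big].$$

Let $\psi(s)$ be the acceptance probability given $s$. Differentiating the normal density and using $\operatorname{Var}\xi_a=\beta t_a^0$, we obtain

$$\psi'(s)=-\beta^{-1}E\Big[\sum_a\xi_a;\ (1-s)\mathbf t^0+\boldsymbol\xi\text{ is regular}\Big].$$

Averaging over $s$ yields

$$E\Big[g\sum_a\xi_a\Big]=\frac{\beta(\psi(0)-\psi(s_0))}{s_0}\le\frac{\beta p}{s_0}.$$

Since $\tilde S_w-S_w=\operatorname{Cov}(f,g)/Eg$, we have $0\le\tilde S_w-S_w\le2\beta p/s_0$. Proposition 2 now gives (13).

Let $\varphi$ be the density of $\boldsymbol\xi$. Translation by $y$ in coordinate $a$ changes $\varphi$ by at most $|y|/\sqrt{\beta t_a^0}$ in $L^1$. Since $g$ is monotone and lies in $[0,1]$, it changes $g\varphi$ by at most twice this amount. Hence $\tilde P_{wa}$ has a polynomially bounded Lipschitz constant. The same holds for $\tilde{\mathbf L}$, because $\tilde S_w$ is 1-Lipschitz in the 1-norm.

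Finally, $\tilde S_w$ is concave with gradient $(\tilde P_{wa})_a$, and a primitive of $D_w$ is concave and nondecreasing. Thus $\tilde{\mathbf L}$ is the gradient of the concave function $\sum_w\int_0^{\tilde S_w}D_w$. □

We next bound the generalized times by the two-case argument of Meng et al. (2014, Proposition 4). Put $\Xi=2\sum_a\sqrt{\beta t_a^0}$, which bounds the mean of $\|\boldsymbol\xi\|_1$ under acceptance, and put

$$M=2(U+\Xi)+2\Xi|W|U^2.$$

Then

$$\boldsymbol\tau\ge\mathbf t^0,\quad\tau_a=M\quad\Longrightarrow\quad\tilde L_a(\boldsymbol\tau)\le H_a.\tag{14}$$

Indeed, if every path of $w$ has $\tau$-weight at least $M/2$, then $\tilde S_w\ge U$ and the demand is at most $H_a/|W|$. Otherwise a path through $a$ can be chosen only when $\|\boldsymbol\xi\|_1\ge M/2$. The contribution of $w$ is then at most $2Q\Xi/M\le H_a/|W|$.

For $\gamma\in(0,1)$, define

$$\mathcal K=\prod_a[0,H_a]\times\prod_a[t_a^0,M],\qquad \mathbf F(\mathbf v,\boldsymbol\tau)=\big(\mathbf t(\mathbf v)+\gamma\mathbf 1-\boldsymbol\tau,\ \mathbf v-\tilde{\mathbf L}(\boldsymbol\tau)\big).$$

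The map $\mathbf F$ is monotone, since the cross terms cancel. Let $\Lambda\ge1$ be a polynomial bound for the Lipschitz constants of $\tilde{\mathbf L}$ and of all maps $\mathbf z\mapsto\mathbf F(\mathbf z)+\mu\mathbf z$ with $0\le\mu\le1$. We apply a standard regularized projection method, with parameters $\gamma,\mu,\delta$ chosen in the proof below.

**Projection algorithm with filtered loading**

*Step 0: (Initialization)* Choose $\mathbf z=(\mathbf v,\boldsymbol\tau)\in\mathcal K$, and put $\alpha=\mu/\Lambda^2$.

*Step 1: (Loading)* Apply cycle exclusion to fresh accepted samples, obtaining an estimate $\hat{\mathbf F}$ with $\|\hat{\mathbf F}-\mathbf F(\mathbf z)\|_2\le\delta$.

*Step 2: (Projection)* Put $\mathbf z^+=P_{\mathcal K}[\mathbf z-\alpha(\hat{\mathbf F}+\mu\mathbf z)]$. Repeat from Step 1 with $\mathbf z^+$, for a prescribed number of iterations.

**PROOF OF THEOREM 1(a)(ii).** All queries have $\boldsymbol\tau\ge\mathbf t^0$, so each accepted sample is processed in polynomial time. The sampled link indicators and least path weights have polynomially bounded variances. For inverse-polynomial $\delta$ and polynomially many iterations, Chebyshev's inequality shows that polynomially many draws make every execution of Step 1 succeed, with overall probability at least $2/3$.

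The exact iteration is a contraction with factor $\sqrt{1-\mu^2/\Lambda^2}\le1-\alpha\mu/2$, and each estimated step has error at most $\alpha\delta$. After $O(\Lambda^2\mu^{-2}\ln(2+\operatorname{diam}\mathcal K/\delta))$ iterations, the last two iterates are within $3\delta/\mu$ of the fixed point. For these iterates put

$$\mathbf n=(\mathbf z-\mathbf z^+)/\alpha-\hat{\mathbf F}-\mu\mathbf z .$$

This vector lies in the normal cone of $\mathcal K$ at $\mathbf z^+$, and

$$\|\mathbf n+\mathbf F(\mathbf z^+)\|_2\le\mu\max_{\mathcal K}\|\mathbf z\|_2+\delta+6(\Lambda+\alpha^{-1})\delta/\mu\le\gamma/2.\tag{15}$$

The last inequality holds on choosing first $\mu$ and then $\delta$ small enough. Both are inverse-polynomial when $\gamma$ is.

Write $\mathbf z^+=(\mathbf v,\boldsymbol\tau)$. Write the first block of $\mathbf n$ as $\mathbf u-\mathbf y$, where $\mathbf u$ and $\mathbf y$ are its positive and negative parts. Output $(\mathbf v,\mathbf u)$. By the normal cone property, $u_a>0$ implies $v_a=H_a$, and $y_a>0$ implies $v_a=0$. Only the residual in (4) remains to be checked.

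We claim that $|\tilde L_a(\boldsymbol\tau)-v_a|\le\gamma/2$ for every $a$.

- If $t_a^0<\tau_a<M$, this follows directly from (15).
- If $\tau_a=t_a^0$, the first block of (15) forces $y_a>0$, so $v_a=0$. The second block gives $\tilde L_a\le\gamma/2$.
- If $\tau_a=M$, the first block forces $v_a=H_a$. The second gives $\tilde L_a\ge H_a-\gamma/2$, and (14) gives $\tilde L_a\le H_a$.

By (15), $\mathbf t(\mathbf v)+\mathbf u$ and $\boldsymbol\tau+\mathbf y$ differ by at most $2\gamma$ in each coordinate, and $y_a\le U+2$. The $\Lambda$-Lipschitz gradient of a convex function is $1/\Lambda$-cocoercive (Nesterov, 2004, Theorem 2.1.5). Applied to $-\tilde{\mathbf L}$, this gives

$$\|\tilde{\mathbf L}(\boldsymbol\tau+\mathbf y)-\tilde{\mathbf L}(\boldsymbol\tau)\|_2^2\le\Lambda\,\mathbf y^{T}\big(\tilde{\mathbf L}(\boldsymbol\tau)-\tilde{\mathbf L}(\boldsymbol\tau+\mathbf y)\big)\le\Lambda|A|(U+2)\gamma .$$

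Here we used $\tilde{\mathbf L}\ge\mathbf 0$, and $\tilde L_a(\boldsymbol\tau)\le\gamma/2$ wherever $y_a>0$. An inverse-polynomial $\gamma$ therefore ensures $\|\mathbf v-\tilde{\mathbf L}(\mathbf t(\mathbf v)+\mathbf u)\|_\infty\le\varepsilon$. Adding (13) completes the proof. □

## 5. EXAMPLE: STREET GRIDS

The corridors of Section 3.2 do not resemble roads. A sharp threshold also occurs for *street grids*, by which we mean finite connected subnetworks of the square lattice with two-way streets and unit free-flow times.

Theorem 1(a) applies to them whenever $\beta\le1/(2\ln3)\approx0.455$. At that value, about 6.9% of the sampled link times are negative, and about 1.8% of the streets are negative cycles.

To describe the exact threshold, give the directed links of the infinite lattice independent standard normal weights. Let $Z_j$ be the largest weight of a simple path with $j$ links from the origin, a greedy lattice path in the sense of Gandolfi and Kesten (1994). Put

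$$\beta_{\rm grid}=\Big(\limsup_{j\to\infty}EZ_j/j\Big)^{-2}.$$

Always taking the better of the north and east links gives $EZ_j\ge j/\sqrt\pi$. Counting paths gives $EZ_j\le(1+o(1))j\sqrt{2\ln3}$. Thus $1/(2\ln3)\le\beta_{\rm grid}\le\pi$.

**THEOREM 2.** *(a) Fix $\beta<\beta_{\rm grid}$. For every street grid and $\delta\in(0,1/2)$, with probability at least $1-\delta$ cycle exclusion runs in time $(|A|/\delta)^{O(1)}$ for all OD pairs and all $\boldsymbol\tau\ge\mathbf t^0$. The exponent may depend on $\beta$.*

*(b) Fix a rational $\beta>\beta_{\rm grid}$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm solves route choice at $\boldsymbol\tau=\mathbf t^0$ with probability at least $2/3$ on every street grid.*

**PROOF.** At $\boldsymbol\tau=\mathbf t^0$, the least perceived weight of a simple $j$-link lattice path from a given node is distributed as $j-\sqrt\beta Z_j$.

(a) For some $b>0$ and all large $j$, this variable has mean at least $2bj$. By Gaussian concentration, with probability at least $1-\delta/2$ every simple path with $j\ge j_1=O(\ln(|A|/\delta))$ links has weight at least $bj$.

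There are at most $|A|3^{j_1}$ shorter paths. Each has weight below $-h$ with probability at most $e^{-2h/\beta}$, since $Ee^{-2(1+\xi_a)/\beta}=1$. With a further failure probability of at most $\delta/2$, Proposition 4 therefore applies with $h=O(j_1)$.

Removing the last link from a cycle of weight at most $2h$ leaves a simple path of weight at most $3h$. Such a cycle has $O(j_1)$ links, so there are only $(|A|/\delta)^{O(1)}$ of them. These bounds persist when weights increase.

(b) For some $b>0$ and arbitrarily large $j$, concentration gives a simple $j$-link path from the origin of weight at most $-bj$, with probability $1-o(1)$.

Call a simple path a *bridge* if its horizontal coordinate stays between those of its endpoints. Every simple $j$-link path splits into $O(\sqrt j)$ bridges (Hammersley and Welsh, 1962). To see this, cut at a leftmost node, and follow each half outwards, cutting alternately at the last rightmost and last leftmost remaining node. From the second piece onwards the widths strictly decrease, and their sum is at most $j$.

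Classify the bridges within distance $j$ of the origin by their endpoints and their number $i\le j$ of links. There are $O(j^5)$ classes. Suppose the least weight in each class had mean at least $-2$. By concentration, all these least weights would be at least $-2-O(\sqrt{i\ln j})$ with probability $1-o(1)$. By the Cauchy–Schwarz inequality, every simple $j$-link path from the origin would then weigh at least $-O(j^{3/4}\sqrt{\ln j})$, a contradiction.

Hence some fixed rectangle, with terminals on its left and right sides, has expected least crossing weight below $-2$. By symmetry of the errors, the expectation is the same in both directions. The rectangle, one street, the mirror image of the rectangle and one more street form a unit. Its terminals are at equal height, and its expected least crossing weight is below $-2$.

Deciding whether an $n$-node grid graph has a Hamiltonian path between two given nodes is NP-complete (Itai et al., 1982). Enlarge such a graph, replacing each edge by a chain of $n^4$ units, rotated for vertical edges. Straight end pieces of constant length keep the chains disjoint except at their endpoints.

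In either direction, the least crossing weight of a chain has a common mean at most $-n^4$ and variance $O(n^4)$. By Chebyshev's inequality, all these weights are within $n^3/4$ of their mean with probability $1-O(1/n)$. The perceived shortest path then uses as many chains as possible, and reveals whether a Hamiltonian path exists. □

## 6. CONCLUSIONS

For networks with $m$ links, out-degrees at most $d$ and free-flow times at least one, untruncated probit assignment changes its worst-case complexity at

$$\beta=\frac1{2\ln d}\Big(1+\frac{\pi^2+o(1)}{(\ln m)^2}\Big),$$

assuming NP ⊄ BPP. Below this value, exact route choice and approximate capacity-constrained SUE are tractable in the sense of Theorem 1, even though negative cycles may be abundant. Above it, random perception errors alone can encode the Hamiltonian cycle problem.

The threshold concerns a class of networks, and an individual network may remain easy beyond it. The hardness results do not apply to truncated or nonnegative perceived times. The polynomial bounds have not been optimized, and the algorithms have not been tested numerically. The case $c=\pi^2$ and the value of $\beta_{\rm grid}$ remain open.

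## REFERENCES

Beier, R. and Vöcking, B., 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35, 855–881.

Bérard, J. and Gouéré, J.-B., 2010. Brunet–Derrida behavior of branching-selection particle systems on the line. *Communications in Mathematical Physics*, 298, 323–342.

Boland, N., Dethridge, J. and Dumitrescu, I., 2006. Accelerated label setting algorithms for the elementary resource constrained shortest path problem. *Operations Research Letters*, 34, 58–68.

Boucheron, S., Lugosi, G. and Massart, P., 2013. *Concentration Inequalities*. Oxford University Press.

Brunet, E. and Derrida, B., 1997. Shift in the velocity of a front due to a cutoff. *Physical Review E*, 56, 2597–2604.

Cantarella, G.E., 1997. A general fixed-point approach to multimode multi-user equilibrium assignment with elastic demand. *Transportation Science*, 31, 107–128.

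Daganzo, C.F. and Sheffi, Y., 1977. On stochastic models of traffic assignment. *Transportation Science*, 11, 253–274.

Ding, J., Sun, N. and Wilson, D.B., 2015. Supercritical minimum mean-weight cycles. arXiv preprint.

Gandolfi, A. and Kesten, H., 1994. Greedy lattice animals II: linear growth. *Annals of Applied Probability*, 4, 76–107.

Gantert, N., Hu, Y. and Shi, Z., 2011. Asymptotics for the survival probability in a killed branching random walk. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, 111–129.

Hammersley, J.M. and Welsh, D.J.A., 1962. Further results on the rate of convergence to the connective constant of the hypercubical lattice. *Quarterly Journal of Mathematics*, 13, 108–110.

Itai, A., Papadimitriou, C.H. and Szwarcfiter, J.L., 1982. Hamilton paths in grid graphs. *SIAM Journal on Computing*, 11, 676–686.

Ma, H. and Maillard, P., 2025. Minimum-weight path in a sparse Erdős–Rényi graph with signed weights. arXiv:2511.22454.

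Maher, M.J. and Hughes, P.C., 1997. A probit-based stochastic user equilibrium assignment model. *Transportation Research Part B*, 31, 341–355.

Melchert, O. and Hartmann, A.K., 2008. Negative-weight percolation. *New Journal of Physics*, 10, 043039.

Meng, Q., Liu, Z. and Wang, S., 2014. Asymmetric stochastic user equilibrium problem with elastic demand and link capacity constraints. *Transportmetrica A*, 10, 304–326.

Mogulskii, A.A., 1974. Small deviations in a space of trajectories. *Theory of Probability and Its Applications*, 19, 726–736.

Nesterov, Y., 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Plesník, J., 1979. The NP-completeness of the Hamiltonian cycle problem in planar digraphs with degree bound two. *Information Processing Letters*, 8, 199–201.

Sheffi, Y., 1985. *Urban Transportation Networks*. Prentice-Hall.

Sheffi, Y. and Powell, W.B., 1982. An algorithm for the equilibrium assignment problem with random link times. *Networks*, 12, 191–207.

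Sly, A., 2010. Computational transition at the uniqueness threshold. *Proceedings of FOCS*, 287–296.

Villeneuve, D. and Desaulniers, G., 2005. The shortest path problem with forbidden paths. *European Journal of Operational Research*, 165, 97–107.

Weitz, D., 2006. Counting independent sets up to the tree threshold. *Proceedings of STOC*, 140–149.
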